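\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\UB}{\mathcal{UB}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Offline Contextual Bandits With Guarantees\\ in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PAC-Bayesian bounds can certify that a linear Gaussian policy improves on the policy that logged the data. Finding the best such policy is a nonconvex problem. In dimension $p$, the methods known to compete with it on every distribution take time exponential in $p$ once the parameter norm is of order $p$. We show that exponential time is not needed. For any fixed accuracy and number of actions, we return a policy and a risk certificate that compete with all linear Gaussian policies of norm-to-noise ratio at most $B$. The time and sample size are $\exp(O(p^{3/4}\ln^3(pB)))$, and nothing is assumed about the contexts or the bounded costs. The proof also gives what is, to our knowledge, the first distribution-free agnostic learner for polynomial-weight halfspaces with running time $2^{o(p)}$. Its main step splits an arbitrary set of contexts into subexponentially many pieces on which every linear score is, up to a part that can be guessed, either negligible or anti-concentrated.
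\end{abstract}

\section{Introduction}

A decision system that has been running for some time leaves a log of contexts, actions and costs. Offline learning tries to turn this log into a better policy \cite{sj}. Since a bad deployment is expensive, the new policy should come with a certificate, that is, an upper confidence bound on its risk.

Sakhi, Alquier and Chopin \cite{sac} obtain both by minimizing a PAC-Bayesian bound over \emph{Linear Independent Gaussian} (LIG) policies, which are Gaussian mixtures of linear decision rules. They measure success by the best improvement that any policy of this class can certify. Their bounds can be evaluated and differentiated, and they minimize them with a gradient method. The resulting certificate is valid wherever that method stops, but it may be far from the best one. Later work has tightened the bounds and proved regret guarantees \cite{gnp,ls,wks}. These guarantees assume access to a global minimizer.

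In this work, we ask how much computation it takes to be sure of doing as well as the best LIG policy. If the output must itself be a LIG policy, the answer is exponential in the dimension under a standard complexity assumption. But the system that deploys a policy only needs to sample its actions, so the output can be more general. We show that this freedom reduces the exponent from $p$ to $p^{3/4}$, up to logarithms.

\section{Preliminaries}

\subsection{Setting}

Contexts $x$ follow an unknown law $\nu$, and each has a nonzero feature vector $\phi(x)\in\R^p$, with $p\ge2$. Action $a\in[K]$ has mean cost $c(x,a)$, and all costs lie in $[-1,0]$. The risk of a policy is $R(\pi)=\E_{x\sim\nu,a\sim\pi(\cdot|x)}[c(x,a)]$. We observe $n$ independent interactions $(x_i,a_i,c_i)$ of a logging policy $\pi_0$, with their propensities.

For a clipping level $\tau\in(0,1]$, the clipped importance-weighted estimator and its mean are
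\[
\hat R^\tau_n(\pi)=\frac1n\sum_{i=1}^n\frac{\pi(a_i|x_i)\,c_i}{\max\{\pi_0(a_i|x_i),\tau\}},
\qquad R^\tau(\pi)=\E\,\hat R^\tau_n(\pi).
\]
We have $R(\pi)\le R^\tau(\pi)\le0$, and $R(\pi)=R^\tau(\pi)$ when $\pi_0\ge\tau$. The LIG policy with parameters $\mu\in\R^{pK}$ and $\sigma>0$ is
\[
\pi_{\mu,\sigma}(a|x)=\Pb_{\theta\sim\mathcal N(\mu,\sigma^2I)}\Big(\arg\max_{a'}\ \theta_{a'}\cdot\phi(x)=a\Big).
\]
For $B\ge1$, let $\mathcal H_B=\{\pi_{\mu,\sigma}:\|\mu\|\le B\sigma\}$.

Running times are expected times in the real-number model. We count elementary functions, Gaussian sampling and eigendecompositions as exact polynomial-time operations.

\subsection{Related Work: Optimizing Over Linear Policies}

With two actions and uniform logging, our problem contains the agnostic learning of halfspaces. Finding a nearly optimal halfspace is NP-hard \cite{hsv,gr}. Under an average-case assumption, polynomial time is out of reach even when the output is unrestricted \cite{daniely}. Three approaches give global guarantees: exhaustive search, polynomial regression \cite{kkms}, and kernel relaxations of smoothed halfspaces \cite{sss}.

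\paragraph{Limitations.} None of them is subexponential in our setting.
\begin{itemize}
\item \textbf{Search} over a net of parameters takes time $\exp(O(p\ln(pB)))$ for fixed $K$ and accuracy.
\item \textbf{Polynomial regression} is fast when $\nu$ is, for example, Gaussian. Its analysis needs linear scores to be anti-concentrated, which fails for general $\nu$.
\item \textbf{Kernel relaxations} take time $\exp(\widetilde O(B))$, which gives no gain when $B\ge p$. Changing the kernel does not repair the underlying approximation argument. A fixed feature space that approximates all majority functions pointwise has dimension $2^{\Omega(p/\log p)}$ \cite{ks}.
\end{itemize}

The closest results are two recent algorithms. Diakonikolas, Kane and Ren \cite{dkr} adapt to the context distribution to learn \emph{disjunctions} agnostically in time $2^{\widetilde O(p^{1/3})}$. Alman, Patel and Servedio \cite{aps} learn functions of a constant number of halfspaces in time $2^{\widetilde O(\sqrt p)}$ from \emph{noiseless} labels. Neither covers linear rules with arbitrary costs.

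\subsection{Guaranteed Improvements in Subexponential Time}

Our main result is the following.

\begin{theorem}\label{main}
Fix $K\ge2$ and $\varepsilon\in(0,1)$. There are a constant $C=C(\varepsilon,K)$ and an algorithm with the following property, for all $p,B,\tau$, all $\delta\in(0,1)$, and all context laws, logging policies and costs. From
\[
n=\Big\lceil \exp\big(Cp^{3/4}\ln^3(pB)\big)\,\tau^{-2}\ln(2/\delta)\Big\rceil
\]
interactions, it computes in time $\mathrm{poly}(n)$ a policy $\hat\pi$ and a number $\UB$ such that, with probability at least $1-\delta$,
\[
R(\hat\pi)\ \le\ \UB\ \le\ \inf_{\pi\in\mathcal H_B}R^\tau(\pi)+\varepsilon .
\]
An action can be sampled from $\hat\pi$ in time $\mathrm{poly}(n)$.
\end{theorem}

The PAC-Bayesian bounds for the clipped estimator in \cite{lonsan,sac} are simultaneous upper confidence bounds on $R^\tau$. On the event where such a bound holds, $\UB$ is therefore at most its \emph{global} minimum over $\mathcal H_B$, plus $\varepsilon$. The guaranteed improvement $R(\pi_0)-\UB$ is then at least the best one that the bound can certify in $\mathcal H_B$, minus $\varepsilon$.

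The same proof applies to supervised learning.

\begin{corollary}\label{halfspaces}
Fix $\varepsilon\in(0,1)$, and let $\gamma\in(0,1]$. Let $(x,y)$ follow any law on the unit ball of $\R^p$ times $\{\pm1\}$. With $\exp(O_\varepsilon(p^{3/4}\ln^3(p/\gamma)))$ samples and time, one can compute a randomized classifier whose error is, with probability $0.99$, at most
\[
\inf_{\|w\|=1}\Pb(y\,w\cdot x<\gamma)+\varepsilon .
\]
\end{corollary}

After adding a constant coordinate and rescaling, a halfspace on $\{0,1\}^p$ with integer weights at most $W$ has margin $1/\mathrm{poly}(p,W)$ at every point. For $W\le2^{p^{o(1)}}$, these halfspaces are thus agnostically learnable under every distribution in time $2^{p^{3/4+o(1)}}$.

\paragraph{Contributions.} Both statements follow from a structural result, Theorem~\ref{structure}, whose proof has three parts:
\begin{itemize}
\item a decomposition of the contexts into pieces whose covariance changes little under reweighting;
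\item a search, on each piece, through $\exp(\widetilde O(\sqrt p))$ reweightings at a time;
\item a rigidity lemma, which shows that a linear score is anti-concentrated whenever this search learns nothing about it.
\end{itemize}

\section{Motivating Data-Dependent Features}

Minimizing a linear cost over the bounded functions in a linear space is a linear program. We therefore look for a small space that approximates every linear rule. Such a space must depend on the contexts. The next theorem builds one without looking at the costs.

\begin{theorem}\label{structure}
Fix $\varepsilon\in(0,1)$. Let $U$ be the uniform law on $N$ points of the unit ball of $\R^p$, counted with multiplicity. Let $\gamma\in(0,1]$ and $M=\exp(C_\varepsilon p^{3/4}\ln^3(p/\gamma))$. In time $\mathrm{poly}(N,M)$, one can compute a linear space $V$ of functions on these points, with $\dim V\le M$, such that for every unit vector $w$ some $f\in V$ satisfies $0\le f\le1$ and
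\[
\E_U\Big[\big|f(x)-\one[w\cdot x>0]\big|\ \one[|w\cdot x|\ge\gamma]\Big]\le\varepsilon .
\]
\end{theorem}

The bound on the dimension does not depend on $N$, which is what allows generalization.

To see the difficulty, suppose the contexts are whitened. A unit-variance score $t$ then ranges over an interval of length about $\sqrt p$. If $t$ is rarely close to the threshold, a polynomial of degree about $\sqrt p$ approximates the rule. The hard case is a score that puts much of its mass very near the threshold.

Such a score is not Gaussian, so its variance should change under some exponential tilt $e^{\lambda t}$. We cannot apply this tilt, since we do not know the score. We can, however, reproduce it on average by about $\sqrt p$ tilts along coordinates, and we can enumerate all such sequences. If the covariance changes in few directions while the variance of $t$ changes, those directions correlate with the score. We guess its components along them and continue with the remainder.

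\paragraph{Origin of the tools.} Random linear tilts and low-entropy decompositions come from Eldan's stochastic localization \cite{eldan13,eldan20}. Biasing an inner product at cost $\sqrt p$ appears in \cite{lovett,bks,aps}. Reweighted covariances are used to find non-Gaussian directions in \cite{tv}. Our splitting step is in the spirit of the multifilter of \cite{dks}, and our decomposition uses the optimality condition for mixture likelihoods \cite{lindsay}. Lemma~\ref{rigid} extends the classical fact that only the Gaussian natural exponential family has constant variance \cite{morris}.

\section{Analysis}\label{analysis}

This section proves Theorem~\ref{structure}. Constants $c,C$ and the notation $O(\cdot)$ depend only on $\varepsilon$. Put $L=\ln(p/\gamma)$.

If $p$ is bounded or $L>p^{1/4}$, take for $V$ the span of the halfspaces of a $\gamma/2$-net of the sphere. Its dimension $e^{O(pL)}$ is within the stated bound. From now on, $p$ is large enough in terms of $\varepsilon$, and $L\le p^{1/4}$. We set
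\[
A=p^{1/4},\qquad \beta=\gamma^2/p^4,\qquad \alpha=\frac1{4\ln p},\qquad \kappa=\frac{\alpha}{\sqrt p}.
\]
A \emph{state} is a probability law $\omega$ on the $N$ points.

\subsection{Pieces with stable covariance}

For $m\in\R^p$ and $S\succeq\beta I$, define the kernel
\[
k_{m,S}(x)=\exp\Big(-\frac1A\Big[(x-m)^\top S^{-1}(x-m)+\beta\tr S^{-1}+\ln\det(S/\beta)\Big]\Big)\in(0,1].
\]
A state $\omega$ has parameters $m_\omega=\E_\omega x$ and $S_\omega=\Cov_\omega(x)+\beta I$, and kernel $k_\omega=k_{m_\omega,S_\omega}$.

The algorithm keeps a list of kernels $k_j=k_{m_j,S_j}$, $j\le\ell$, with sum $F$. The list starts with $\ell_0=\lceil\exp((2+p\ln(1/\beta))/A)\rceil$ copies of $k_{0,I}$, so that $F\ge1$. The functions $k_j/F$ form a partition of unity. Piece $j$ has mass $\E_U[k_j/F]$ and law $D_j\propto(k_j/F)\,U$. It is \emph{heavy} if its mass is at least $1/(p\ell)$.

\begin{center}
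\fbox{\parbox{0.9\linewidth}{\textbf{Testing a state $\omega$.} If $\E_U[k_\omega/F]<4/\ell$, the state passes. Otherwise, append $k_\omega$ to the list, discard all other work, and restart with the new pieces.}}
\end{center}

Let $G_j(\omega)=2\KL\big(\mathcal N(m_\omega,S_\omega)\,\|\,\mathcal N(m_j,S_j)\big)$.

\begin{proposition}\label{regular}
The list never has more than $\ell_0^2=e^{O(p^{3/4}L)}$ kernels. If $\omega$ passes the test and piece $j$ is heavy, then
\[
G_j(\omega)\le A\big(\KL(\omega\|D_j)+\ln(4p)\big).
\]
\end{proposition}

We test the law of each heavy piece, and then whiten it.

\begin{lemma}\label{coordinates}
Suppose that piece $j$ is heavy and that $D_j$ passes the test. In polynomial time, one can find a subspace $H\subseteq\R^p$, an affine map $x\mapsto z(x)\in H$ and a set $\mathcal G$ with $D_j(\mathcal G)\ge1-\varepsilon$, such that:
\begin{enumerate}
\item[(a)] $\|z\|_\infty\le\ln p$ on $\mathcal G$.
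\item[(b)] For each unit $w$, there are $c_w\in\R$ and $v\in H$ with $\|v\|\le2$ and $|w\cdot x-c_w-v\cdot z|\le\gamma/4$ on $\mathcal G$.
\item[(c)] Every state satisfies $\|\E_\omega z\|^2\le G_j(\omega)$. For $\eta\ge4/p$, the eigenvalues $\lambda_i$ of $\Cov_\omega(z)$ on $H$ satisfy
\[
\sum_i|\lambda_i-1|\ \one[|\lambda_i-1|>\eta/2]\le C_\eta\,G_j(\omega).
\]
\end{enumerate}
\end{lemma}

Both results are proved in Appendix~\ref{app:regular}.

\subsection{Constant variance forces anti-concentration}

Tilting can amplify rare points until they dominate the covariance. We will have to split such points off as we go, and splitting may itself reveal information about the score. The next lemma allows arbitrary splitting between tilts.

\begin{lemma}\label{rigid}
For every $\varepsilon\in(0,1)$, there are $\eta\in(0,1)$ and $\Lambda\ge1$ such that, for every sufficiently small $\kappa>0$, some sequence of signs $\xi_1,\dots,\xi_{T'}$ with $T'\le\Lambda/\kappa$ has the following property.

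Let $(\rho_s)_{0\le s\le T'}$ be random laws on a fixed finite subset of $\R$ of diameter at most $1/(2\kappa)$, adapted to a finite filtration $(\mathcal F_s)$. Let $M_s$ be the mean of $\rho_s$. Suppose that
\begin{equation}\label{drift}
\E[\rho_{s+1}(t)\mid\mathcal F_s]=\big(1+\kappa\,\xi_{s+1}(t-M_s)\big)\rho_s(t)\quad\text{for all }s,t,
\end{equation}
and that, with probability at least $1-\eta$, all the $\rho_s$ have variance in $[1-\eta,1+\eta]$. Then $\E\rho_0(I)\le9\varepsilon$ for every interval $I$ of length $\varepsilon$.
\end{lemma}

No moment of order higher than two is assumed. The proof, in Appendix~\ref{app:rigid}, first tilts forward to obtain an exponential moment. It then makes repeated round trips until one of them involves almost no splitting.

We fix $\eta$ and $\Lambda$ as in the lemma, and set
\[
T=\lceil\Lambda/\kappa\rceil,\qquad r=\lceil9T/\eta\rceil .
\]
Both are of order $\sqrt p\ln p$.

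\subsection{Searching for the score}

Fix a heavy piece $D=D_j$, with $z$, $H$ and $\mathcal G$ as in Lemma~\ref{coordinates}. We use two operations on states supported on $\mathcal G$.

\paragraph{Tilting.} For a \emph{letter} $g\in\{0,\pm e_1,\dots,\pm e_p\}$, replace $\omega$ by $\big(1+\alpha\,g\cdot(z-\E_\omega z)\big)\omega$. The factor lies in $[1/2,3/2]$, and the result is again a state.

\paragraph{Cleaning.} Call $\omega$ \emph{clean} if $\Cov_\omega(z)\preceq16A\,I$. If it is not clean, let $X$ be the centred coordinate of $z$ along a top eigenvector. There are a sign and a level $b>0$ such that the event $E=\{\pm X\ge b\}$ has
\begin{equation}\label{split}
0<\omega(E)<1\qquad\text{and}\qquad b^2\ge2A\ln\big(e/\omega(E)\big).
\end{equation}
Otherwise $\omega(|X|\ge b)\le2e\cdot e^{-b^2/(2A)}$ for all $b>0$, which gives $\Var X\le4eA<16A$. We find $E$ by sorting, and branch to $\omega(\cdot|E)$ and $\omega(\cdot|E^c)$, with \emph{branch probabilities} $\omega(E)$ and $\omega(E^c)$. We repeat this in each branch until the state is clean. Supports shrink, so a branch has at most $N$ splits. The \emph{cost} $\iota$ of a branch is minus the logarithm of the product of all its branch probabilities so far.

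\paragraph{Expanding a guess.} A \emph{guess} is a vector $\hat v\in H$ with $\|\hat v\|\le4$. It divides $\mathcal G$ into at most $p/\gamma$ \emph{slabs}, according to the value of $\lfloor4\,\hat v\cdot z/\gamma\rfloor$. A slab is \emph{heavy} if its $D$-mass is at least $\gamma/p^2$. We expand $\hat v$ as follows.
\begin{enumerate}
\item For each heavy slab and each word $g_1\cdots g_s$ with $0\le s\le T$, start from $D$ conditioned on the slab. Clean, tilt by $g_1$, clean, and so on, ending with a cleaning.
\item Test every state produced. Abandon a branch as soon as its cost exceeds $r$, after testing its current state. The final states of the surviving branches are \emph{listed}.
\item For each listed state, fix an orthonormal eigenbasis of $\Cov_\omega(z)$ on $H$. Output every guess $\hat v+\Delta$ for which $\Delta$ has at most $r$ nonzero coordinates in this basis, each of the form $\pm2^i$ with $\gamma/(2p^3)\le2^i\le2$.
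\end{enumerate}
For each slab and word, at most $e^r$ states are listed, because their branches are disjoint and each has probability at least $e^{-r}$. Thus an expansion outputs at most
\[
(p/\gamma)\,(2p+1)^{T+1}\,e^r\,(CpL)^r=e^{O(\sqrt p\ln^2p)}
\]
guesses. Its time is polynomial in $N$ and this number.

\begin{proposition}\label{dichotomy}
Suppose that all states pass the test during the expansion of $\hat v$. Let $v\in H$ satisfy $\|v\|\le2$ and $\gamma/p<\|v-\hat v\|\le2$, and put $u=(v-\hat v)/\|v-\hat v\|$. At least one of the following holds.
\begin{enumerate}
\item[(i)] Some output guess $\hat v'$ satisfies $\|v-\hat v'\|^2\le(1-c/A)\|v-\hat v\|^2$.
\item[(ii)] Under $D$ conditioned on any heavy slab, $u\cdot z$ falls in any given interval of length $\varepsilon$ with probability at most $9\varepsilon$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:dichotomy}.

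\subsection{Building the features}

\begin{proof}[Proof of Theorem~\ref{structure}]
In each heavy piece, start from the guess $0$ and expand all guesses recursively to depth $J=\lceil CAL\rceil$. This produces $e^{O(AL\sqrt p\ln^2p)}$ guesses. By Proposition~\ref{regular}, after at most $\ell_0^2$ restarts there is a run in which every test is passed. We use the pieces and guesses of that run.

Let $V$ be the span of the functions
\[
x\longmapsto\frac{k_j(x)}{F(x)}\ \one[x\in\mathcal S]\ P(z(x)),
\]
where $j$ is a heavy piece, $\mathcal S$ is a heavy slab of one of its guesses, and $P$ is a monomial of degree at most $C\sqrt p\ln p$. Then
\[
\ln\dim V=O\big(pL/A+AL\sqrt p\ln^2p\big)=O(p^{3/4}L^3),
\]
and the running time is as claimed. The choice $A=p^{1/4}$ balances the two terms.

Fix a unit $w$ and a heavy piece, and take $c_w$ and $v$ from Lemma~\ref{coordinates}(b). Starting from $\hat v=0$, follow case (i) of Proposition~\ref{dichotomy} for as long as it applies. In fewer than $J$ steps, we reach a guess for which either $\|v-\hat v\|\le\gamma/p$ or case (ii) holds.

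On the slab of this guess with index $i$, put
\[
Y(x)=c_w+i\gamma/4+(v-\hat v)\cdot z(x).
\]
Then $|Y-w\cdot x|\le\gamma/2$. At points with $|w\cdot x|\ge\gamma$, it follows that $Y$ has the sign of $w\cdot x$ and $|Y|\ge\gamma/2$.

If $\|v-\hat v\|\le\gamma/p$, the last term of $Y$ is smaller than $\gamma/2$ in absolute value. All such points of the slab then have the same sign, and a constant reproduces it.

In case (ii), $\one[Y>0]$ is a threshold function of $t=u\cdot z$, and $|t|\le\sqrt p\ln p$. Replace the threshold by a linear ramp over an interval of length $\varepsilon$. On a heavy slab, this changes the function on conditional mass at most $9\varepsilon$. By Jackson's theorem, a $1/\varepsilon$-Lipschitz function on this range is uniformly within $\varepsilon$ of a polynomial $P$ of degree $O(\sqrt p\ln p)$. On the same range, $(P+\varepsilon)/(1+2\varepsilon)$ takes values in $[0,1]$ and is within $2\varepsilon$ of the ramp.

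Sum these approximations over the heavy slabs and heavy pieces, with weights $k_j/F$. The result $f$ lies in $V$, and $0\le f\le1$. Light pieces, light slabs and the complements of the sets $\mathcal G$ have total mass at most $2/p+\varepsilon$. The total error is at most $12\varepsilon+2/p\le13\varepsilon$. Rescaling $\varepsilon$ ends the proof.
\end{proof}

\section{Enlarging the Space of Policies}\label{policies}

We now turn the features into a policy. Normalize each $\phi(x)$ to unit length, which changes no LIG policy. An interaction gives the cost vector
\[
\hat c_i(a)=\frac{\one[a=a_i]\,c_i}{\max\{\pi_0(a_i|x_i),\tau\}}.
\]
The policy stores $m$ interactions and $m-1$ further contexts. It acts on a new context $x_{2m}$ as follows.
\begin{enumerate}
\item Shuffle the $2m$ contexts, and carry out all computations in the shuffled order. Apply Theorem~\ref{structure} to their feature vectors, with accuracy $\varepsilon'=\varepsilon/(3K^2)$ and margin $\gamma=\varepsilon'^2/(2B+2\sqrt p)$. Add the constants to $V$, and let $W$ be the span of the products of $K-1$ elements of $V$.
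\item Find, by linear programming, a minimizer $\hat f$ of $\sum_{i\le m}\sum_af_a(x_i)\hat c_i(a)$ over
\[
\mathcal C=\Big\{f\in W^K:\ 0\le f_a\le1,\quad \E_U\Big|\sum_af_a-1\Big|\le\varepsilon\Big\}.
\]
\item Play $a$ with probability proportional to $\hat f_a(x_{2m})$, or uniformly if all these values are zero.
\end{enumerate}

\begin{proposition}\label{learning}
In expectation over the stored data, this policy satisfies
\[
\E R^\tau(\hat\pi)\le\inf_{\pi\in\mathcal H_B}R^\tau(\pi)+4\varepsilon+\frac{2K}{\tau}\sqrt{\frac{\dim W}{m}} .
\]
\end{proposition}

Since $\dim W\le(M+1)^{K-1}$, a subexponential $m$ makes the last term small. We build several independent policies, and use fresh interactions to select one and certify it. Appendix~\ref{app:learning} gives the details and completes the proofs of Theorem~\ref{main} and Corollary~\ref{halfspaces}. Appendix~\ref{app:proper} explains why the output cannot be required to be a LIG policy.

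\section{Conclusion}

The best certificate available to a linear Gaussian policy of bounded norm can be matched, to any fixed accuracy, in subexponential time on every distribution. The running time is only quasi-polynomial in the norm bound. The method adapts its features to the contexts, which takes it past the known lower bound for fixed features.

The result concerns asymptotic complexity and does not give a practical algorithm. The constant $C(\varepsilon,K)$ comes from a compactness argument and is not explicit. The sample size is subexponential rather than polynomial, and the certificate uses held-out data. We do not know whether the exponent $3/4$ is optimal, or whether the dependence on $B$ can be removed.

\appendix
\section{DISCUSSIONS AND PROOFS}

\subsection{Proofs of Proposition \ref{regular} and Lemma \ref{coordinates}}\label{app:regular}

\paragraph{Length of the list.} Suppose that $k_\omega$ is appended to a list of length $\ell$. Since $k_\omega/F\le1$ and $\ln(1+y)\ge y/2$ on $[0,1]$, the quantity $\E_U\ln F$ grows by at least $2/\ell$. It is initially nonnegative, and $F\le\ell$. Hence $2\ln(\ell/\ell_0)\le\E_U\ln F\le\ln\ell$, which gives $\ell\le\ell_0^2$.

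\paragraph{Stability.} Let $\psi(\lambda)=\lambda-1-\ln\lambda$ and $y(x)=S_j^{-1/2}(x-m_j)$. A direct computation gives
\begin{equation}\label{G}
A\,\E_\omega\ln\frac{k_\omega}{k_j}
=\|\E_\omega y\|^2+\tr\psi\big(S_j^{-1/2}S_\omega S_j^{-1/2}\big)=G_j(\omega).
\end{equation}
If $\omega$ passes and piece $j$ is heavy, then
\[
\E_{D_j}\Big[\frac{k_\omega}{k_j}\Big]=\frac{\E_U[k_\omega/F]}{\E_U[k_j/F]}\le4p .
\]
The change of measure inequality $\E_\omega h\le\KL(\omega\|D_j)+\ln\E_{D_j}e^h$, with $h=\ln(k_\omega/k_j)$, completes the proof of Proposition~\ref{regular}. \qed

\paragraph{Coordinates.} Taking $\omega=D_j$ gives $G_j(D_j)\le A\ln(4p)$. As $\lambda\le2\psi(\lambda)+2\ln2$, equation \eqref{G} implies $\E_{D_j}\|y\|^2\le2p$ for large $p$.

Let $\Pi$ be the projector onto the eigenspaces of $S_j$ with eigenvalues at least $p\beta$. Draw a uniformly random orthogonal matrix $O$. Set $z=O\Pi y$, let $H$ be the range of $O\Pi$, and let
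\[
\mathcal G=\big\{\|y\|^2\le p\sqrt{\ln p},\ \ \|z\|_\infty\le\ln p\big\}.
\]
By Markov's inequality and the tail bound for a coordinate of a uniform point on the sphere,
\[
\E_O\,D_j(\mathcal G^c)\le\frac{2}{\sqrt{\ln p}}+2p\exp\big(-\tfrac12(\ln p)^{3/2}\big)\le\frac\varepsilon2 .
\]
We redraw $O$ until $D_j(\mathcal G)\ge1-\varepsilon$, which takes at most two draws on average. This gives (a).

For (b), take $c_w=w\cdot m_j$ and $v=O\Pi S_j^{1/2}w$. Since $S_j\preceq2I$, we have $\|v\|\le2$. On $\mathcal G$, the remainder is
\[
\big|w\cdot S_j^{1/2}(I-\Pi)y\big|\le\sqrt{p\beta}\,\|y\|\le\gamma(\ln p)^{1/4}/p\le\gamma/4 .
\]

For (c), let $\tilde\lambda_i$ be the eigenvalues of $S_j^{-1/2}S_\omega S_j^{-1/2}$ compressed to the range of $\Pi$. Taking marginals decreases the KL divergence, so
\[
\|\E_\omega z\|^2+\sum_i\psi(\tilde\lambda_i)\le G_j(\omega).
\]
On this range $\beta S_j^{-1}\preceq I/p$, so $|\lambda_i-\tilde\lambda_i|\le1/p\le\eta/4$ by Weyl's inequality. If $|\lambda_i-1|>\eta/2$, then $|\tilde\lambda_i-1|>\eta/4$, and $|\lambda_i-1|\le2|\tilde\lambda_i-1|\le C_\eta\psi(\tilde\lambda_i)$. \qed

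\subsection{Proof of Lemma \ref{rigid}}\label{app:rigid}

Let $\mathcal B$ be the event that some $\rho_s$ has variance outside $[1-\eta,1+\eta]$. For any sequence of signs, define
\[
\lambda_s=\kappa\sum_{i\le s}\xi_i,\qquad
W_s(t)=\prod_{i<s}\big(1+\kappa\xi_{i+1}(t-M_i)\big),\qquad
q_s(t)=\frac{\rho_s(t)}{W_s(t)} .
\]
Each factor lies in $[1/2,3/2]$, and $W_{s+1}$ is $\mathcal F_s$-measurable. By \eqref{drift}, $(q_s)$ is a martingale of positive measures with $q_0=\rho_0$. Write $|q_s|$ for its total mass and $\bar q_s=q_s/|q_s|$.

The inequalities $y-y^2\le\ln(1+y)\le y$ for $|y|\le1/2$ give
\begin{equation}\label{W}
W_s(t)=e^{\lambda_st-b_s}\chi_s(t),\qquad
|b_s|\le\kappa\sum_{i<s}|M_i|,\qquad
e^{-\kappa^2\sum_{i<s}(t-M_i)^2}\le\chi_s(t)\le1 .
\end{equation}
Put $h(t)=|t|+e^{-\varepsilon t}$. A \emph{round trip} consists of $\lfloor3\varepsilon/(4\kappa)\rfloor$ minus signs followed by as many plus signs.

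\paragraph{Step 1: an initial law with an exponential moment.} We prove the following claim.

\medskip\noindent\emph{For each $R\ge1$, there are $n_1,\eta_1,C_1$, depending only on $R$ and $\varepsilon$, with this property. Suppose that $\kappa$ is small enough, that $\eta\le\eta_1/4$, that the signs form $n_1$ round trips, and that $\rho_0$ is deterministic with $\int h\,d\rho_0\le R$. Then \eqref{drift} implies, for every interval $I$ of length $\varepsilon$,}
\begin{equation}\label{claim}
\rho_0(I)\le3\varepsilon+C_1\Pb(\mathcal B).
\end{equation}

\emph{Choice of constants.} Let $R'=R/\varepsilon$, and let $\mathcal K$ be the set of laws $q$ on $\R$ with $\int h\,dq\le R'$. It is weakly compact. For $\lambda\in\mathcal J=[-\varepsilon/2,-\varepsilon/4]$, let $\mathsf v(q,\lambda)$ be the variance of the law proportional to $e^{\lambda t}q$. For $k\le2$, we have $t^ke^{\lambda t}=o(h(t))$ as $|t|\to\infty$, uniformly in $\lambda\in\mathcal J$. Hence $\mathsf v$ is continuous on $\mathcal K\times\mathcal J$.

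If $\mathsf v(q,\cdot)=1$ on $\mathcal J$, the log-Laplace transform of $q$ is quadratic on $\mathcal J$, so $q$ is Gaussian with variance one. Such a law gives mass at most $\varepsilon/\sqrt{2\pi}$ to each interval of length $\varepsilon$. Weak convergence to it implies uniform convergence of distribution functions. By compactness, there is therefore $\eta_1\in(0,1)$ such that
\begin{equation}\label{compact}
q\in\mathcal K,\quad\sup_{\lambda\in\mathcal J}|\mathsf v(q,\lambda)-1|\le\eta_1
\quad\Longrightarrow\quad q(I)\le\varepsilon\ \text{ for all $I$ of length $\varepsilon$}.
\end{equation}

Identify a law with its characteristic function in the Hilbert space $L^2(\mathcal N(0,1))$. This embedding is affine, injective and continuous, with values in the unit ball. Its distance thus induces the weak topology on $\mathcal K$. By uniform continuity, choose $\eta_2>0$ such that $\mathsf v$ changes by at most $\eta_1/4$ when each argument moves by at most $\eta_2$. Set $n_1=\lceil1/(\varepsilon\eta_2^2)\rceil$.

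\emph{Paths that stay in $\mathcal K$.} Let $\mathcal E$ be the event that $\bar q_s\in\mathcal K$ for all $s$. Throughout the round trips, $\lambda_s\in[-3\varepsilon/4,0]$ and $\kappa s\le2n_1$. Define the finite constant
\[
\bar M=4e^{2R'}\sup\Big\{\int|t|e^{\lambda t}\,dq:\ q\in\mathcal K,\ \lambda\in[-3\varepsilon/4,0]\Big\}.
\]
We show by induction that $|M_s|\le\bar M$ on $\mathcal E$. If this holds before time $s$, then \eqref{W} gives
\begin{equation}\label{chi}
\exp\big(-2n_1\kappa(|t|+\bar M)^2\big)\le\chi_s(t)\le1 .
\end{equation}
For small $\kappa$, we get $\chi_s\ge1/2$ on $[-2R',2R']$. This interval has $\bar q_s$-mass at least $1/2$, so
\[
\int\chi_se^{\lambda_st}\,d\bar q_s\ge e^{-2R'}/4 .
\]
Since $\rho_s$ is proportional to $\chi_se^{\lambda_st}\bar q_s$, we obtain $|M_s|\le\bar M$.

Two consequences follow on $\mathcal E$. First, as $\rho_s=W_sq_s$ has mass one,
\begin{equation}\label{mass}
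|q_s|=\frac{e^{b_s}}{\int\chi_se^{\lambda_st}\,d\bar q_s}\le4e^{2R'+2n_1\bar M}=:C_1 .
\end{equation}
Second, by \eqref{chi}, $\chi_s\to1$ uniformly on bounded sets as $\kappa\to0$. The functions $t^ke^{\lambda t}$, with $k\le2$ and $\lambda\in\mathcal J$, are uniformly integrable over $\mathcal K$. For small $\kappa$, this gives
\begin{equation}\label{var}
|\Var\rho_s-\mathsf v(\bar q_s,\lambda_s)|\le\eta_1/4\qquad\text{whenever }\lambda_s\in\mathcal J .
\end{equation}

\emph{A round trip with little splitting.} Let $\Pb'$ be the probability whose density with respect to $\Pb$ is the final value of $|q_s|$. Under $\Pb'$, the sequence $(\bar q_s)$ is a martingale starting at $\rho_0$. The maximal inequality for $\int h\,d\bar q_s$ gives $\Pb'(\mathcal E^c)\le\varepsilon$. By \eqref{mass}, $\Pb'(\mathcal B\cap\mathcal E)\le C_1\Pb(\mathcal B)$.

The increments of $(\bar q_s)$ over the round trips are orthogonal in the Hilbert space. One of them therefore has mean squared norm at most $1/n_1$. Let $s_0$ be the deterministic time at which this trip starts. By Doob's inequality, $\bar q_s$ stays within $\eta_2$ of $\bar q_{s_0}$ during the trip, except with $\Pb'$-probability at most $1/(n_1\eta_2^2)\le\varepsilon$.

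Outside these three exceptional events, take any $\lambda\in\mathcal J$. Some time $s$ in the trip has $\lambda_s\in\mathcal J$ and $|\lambda_s-\lambda|\le\kappa\le\eta_2$. By \eqref{var},
\[
|\mathsf v(\bar q_{s_0},\lambda)-1|\le\eta_1/4+\eta_1/4+\eta\le\eta_1 .
\]
Then \eqref{compact} gives $\bar q_{s_0}(I)\le\varepsilon$. Since $\rho_0(I)=\E'\bar q_{s_0}(I)$, the claim \eqref{claim} follows.

\paragraph{Step 2: obtaining the exponential moment.} Take $R=1+(6+e^{12})/\varepsilon$, with the corresponding constants of Step~1. The full sequence consists of $s_1=\lceil\varepsilon/\kappa\rceil$ plus signs followed by $n_1$ round trips. For $\kappa\le\varepsilon$, we have $\varepsilon\le\kappa s_1\le2\varepsilon$, and we may take $\Lambda=2+2n_1$.

Condition on $\mathcal F_0$, and translate so that $M_0=0$. We will show that
\begin{equation}\label{goal}
\rho_0(I)\le8\varepsilon+(1+C_1)\Pb(\mathcal B).
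\end{equation}
This is trivial if $\Var\rho_0>2$, so assume otherwise. Let $s_*$ be the first time at which the variance leaves $[1-\eta,1+\eta]$, capped at $s_1$.

Before time $s_*$, the integral $\int f\,d\rho_s$ has drift $\kappa\Cov_{\rho_s}(f,t)$. Its absolute value is at most $\kappa$ for $f=\one_I$, and at most $2\kappa$ for $f(t)=|t|$. Hence
\[
\rho_0(I)\le\E\rho_{s_*}(I)+2\varepsilon,\qquad
\E\int|t|\,d\rho_{s\wedge s_*}\le\sqrt2+4\varepsilon\le6 .
\]
In particular $\E\big[\kappa\sum_{s<s_*}|M_s|\big]\le12\varepsilon$. Also, $\E|q_{s_*}|=1$. By Markov's inequality, with probability at least $1-3\varepsilon$,
\[
\int|t|\,d\rho_{s_*}\le\frac6\varepsilon,\qquad
\kappa\sum_{s<s_*}|M_s|\le12,\qquad
|q_{s_*}|\le\frac1\varepsilon .
\]
Suppose that these bounds hold and that $s_*=s_1$; the latter is true outside $\mathcal B$. Then \eqref{W} gives $\int e^{-\lambda_{s_1}t}\,d\rho_{s_1}\le e^{12}/\varepsilon$. Since $e^{-\varepsilon t}\le1+e^{-\lambda_{s_1}t}$, we get $\int h\,d\rho_{s_1}\le R$.

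On this $\mathcal F_{s_1}$-measurable event, apply \eqref{claim} conditionally to the process started at time $s_1$. This proves \eqref{goal}. Finally, take $\eta=\min\{\eta_1/4,\ \varepsilon/(1+C_1)\}$ and average over $\mathcal F_0$. \qed

\subsection{Proof of Proposition \ref{dichotomy}}\label{app:dichotomy}

A state of cost $\iota$ has density at most $(p^2/\gamma)(3/2)^Te^{\iota}$ with respect to $D$. We have $L\le p^{1/4}$ and $T\ge\sqrt p$. For large $p$, Proposition~\ref{regular} therefore gives
\begin{equation}\label{budget}
G_j(\omega)\le A(T+\iota)
\end{equation}
for every tested state. This includes the states at which branches are abandoned. Put $t=u\cdot z$.

\paragraph{Case 1: some listed state has $|\Var_\omega t-1|>\eta$.} Let $\lambda_i$ be its eigenvalues, and let $u_i$ be the coordinates of $u$ in its eigenbasis. Let $\mathcal I=\{i:|\lambda_i-1|>\eta/2\}$. The assumption of this case, Lemma~\ref{coordinates}(c) with \eqref{budget}, and cleanness give, respectively,
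\[
\sum_{i\in\mathcal I}|\lambda_i-1|u_i^2>\frac\eta2,\qquad
\sum_{i\in\mathcal I}|\lambda_i-1|\le CAr,\qquad
|\lambda_i-1|\le16A .
\]
Select the $r$ indices of $\mathcal I$ with the largest $u_i^2$, or all of $\mathcal I$ if it is smaller. Let $Z$ be the sum of $u_i^2$ over them. Every other index of $\mathcal I$ has $u_i^2\le Z/r$. Thus
\[
\eta/2\le16AZ+CAr\cdot Z/r ,
\]
and $Z\ge c'/A$ for a constant $c'>0$.

Build $\Delta$ from the selected coordinates of $v-\hat v$. Round each toward zero to a signed power of two, and drop those smaller than $\gamma/p^3$ in absolute value. Subtracting a rounded coordinate removes at least three quarters of its square. The dropped squares sum to at most $\gamma^2/p^5\le\|v-\hat v\|^2/p^3$. So $\hat v'=\hat v+\Delta$ satisfies the inequality in (i). It also has $\|\hat v'\|\le4$, so it is an output guess.

\paragraph{Case 2: every listed state has $|\Var_\omega t-1|\le\eta$.} Fix a heavy slab. We follow a random word and a random branch; this randomness is used only in the analysis. Let $(\xi_s)$ be the signs of Lemma~\ref{rigid}, and let $u^{(i)}$ denote the standard coordinates of $u$.

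At step $s$, choose $g_s=\xi_s\,\mathrm{sign}(u^{(i)})\,e_i$ with probability $|u^{(i)}|/\sqrt p$, and $g_s=0$ with the remaining probability. This is possible because $\|u\|_1\le\sqrt p$, and it gives $\E g_s=\xi_su/\sqrt p$. At each split, choose a branch according to its branch probability.

Let $\rho_s$ be the law of $t$ after $s$ tilts and the cleaning that follows. Cleaning preserves the state in expectation. So \eqref{drift} holds, and $\E\rho_0$ is the law of $t$ on the slab. The values of $t$ lie in an interval of length $2\sqrt p\ln p=1/(2\kappa)$. If the cost never exceeds $r$, all these clean states are listed. By Lemma~\ref{rigid}, it remains to show that the cost exceeds $r$ with probability at most $\eta$.

Stop the process when its cost first exceeds $r$, or at its end. We track $\|\bar z\|^2$, where $\bar z=\E_\omega z$.

A tilt acts on a clean state, and changes $\bar z$ by $\alpha\Cov_\omega(z)g_s$. The expected change in $\|\bar z\|^2$ is therefore at least
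\[
-2\kappa\,\|\bar z\|\,\|\Cov_\omega(z)u\|\ \ge\ -2\kappa\cdot\sqrt p\ln p\cdot16A=-8A .
\]

A split preserves $\bar z$ in expectation, and moves it by at least $b$ on the branch $E$. By \eqref{split}, the expected increase in $\|\bar z\|^2$ is at least
\[
\omega(E)\,b^2\ge2A\,\omega(E)\ln\big(e/\omega(E)\big).
\]
This is at least $2A$ times the binary entropy of $\omega(E)$, and that entropy is the expected increase in cost.

The stopped state has been tested. Summing the increments, and then using Lemma~\ref{coordinates}(c) and \eqref{budget}, we get
\[
2A\,\E\iota-8AT\ \le\ \E\|\bar z\|^2\ \le\ A(T+\E\iota).
\]
Hence $\E\iota\le9T$, and $\Pb(\iota>r)\le9T/r\le\eta$. This proves (ii). \qed

\subsection{Proofs of Proposition \ref{learning}, Theorem \ref{main} and Corollary \ref{halfspaces}}\label{app:learning}

\paragraph{Approximating a LIG policy.} Fix $\pi=\pi_{\mu,\sigma}\in\mathcal H_B$. Draw $\theta\sim\mathcal N(\mu,\sigma^2I)$, and put $w=\theta_a-\theta_{a'}$ for $a\ne a'$. For a unit vector $\phi$, we have $\Pb(|w\cdot\phi|\le\varepsilon'\sigma)\le\varepsilon'$. Also $\E\|w\|\le2\sigma(B+\sqrt p)$, so $\Pb(\gamma\|w\|>\varepsilon'\sigma)\le\varepsilon'$. It follows that $\Pb(|w\cdot\phi|<\gamma\|w\|)\le2\varepsilon'$.

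Theorem~\ref{structure} thus gives functions $f^\theta_{aa'}\in V$, with values in $[0,1]$, such that
\[
\E_\theta\E_U\big|f^\theta_{aa'}-\one[(\theta_a-\theta_{a'})\cdot\phi>0]\big|\le3\varepsilon' .
\]
They can be chosen measurably, since there are finitely many patterns of signs and margins on the points. Set $f^*_a=\E_\theta\prod_{a'\ne a}f^\theta_{aa'}\in W$. The same expression with indicators in place of the $f^\theta_{aa'}$ equals $\pi(a|x)$. Hence
\[
\E_U\sum_a|f_a^*(x)-\pi(a|x)|\le3K^2\varepsilon'=\varepsilon .
\]
In particular $f^*\in\mathcal C$. Note that $f^*$ does not depend on the logged actions or costs.

\paragraph{Generalization.} For the analysis, attach independent logged actions and costs to the last $m$ contexts too. Let $\hat R_1(f)$ and $\hat R_2(f)$ be the averages of $\sum_af_a(x_i)\hat c_i(a)$ over the first and last $m$ points.

Pair point $i$ with point $m+i$. Condition on the shuffled list of interactions, on $W$, and on the unordered pairs. The member of each pair that belongs to the first half is then uniform, independently across pairs. So
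\[
\hat R_2(f)-\hat R_1(f)=\frac1m\Big\langle f,\sum_{i\le m}\zeta_ib_i\Big\rangle ,
\]
where the $\zeta_i$ are independent signs, and the vectors $b_i\in\R^{2mK}$ have disjoint supports and $\|b_i\|^2\le2/\tau^2$. Let $\Pi$ be the orthogonal projector onto $W^K$. Every $f\in\mathcal C$ has $\|f\|\le\sqrt{2mK}$, and
\[
\E\Big\|\Pi\sum_i\zeta_ib_i\Big\|^2=\sum_i\|\Pi b_i\|^2\le\frac{2K\dim W}{\tau^2}.
\]
Therefore $\E\sup_{\mathcal C}(\hat R_2-\hat R_1)\le\Gamma:=(2K/\tau)\sqrt{\dim W/m}$.

The conditional mean of $\hat c_i(a)$ given $x_i$ lies in $[-1,0]$. Normalizing $\hat f(x)$ moves it by $|\sum_a\hat f_a(x)-1|$ in $\ell_1$, and this quantity averages at most $2\varepsilon$ over the last $m$ points. Those points are exchangeable, and $\hat f$ does not use their actions or costs. We conclude that
\[
\E R^\tau(\hat\pi)\le\E\hat R_2(\hat f)+2\varepsilon
\le\E\hat R_1(f^*)+\Gamma+2\varepsilon
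\le R^\tau(\pi)+\Gamma+4\varepsilon .
\]
This proves Proposition~\ref{learning}. \qed

\paragraph{The certificate.} Take $m=\lceil4K^2(M+1)^{K-1}/(\varepsilon\tau)^2\rceil$, so that $\Gamma\le\varepsilon$. Write $R_*=\inf_{\mathcal H_B}R^\tau\in[-1,0]$. Markov's inequality for $1+R^\tau(\hat\pi)\ge0$ gives
\[
\Pb\big(R^\tau(\hat\pi)>R_*+6\varepsilon\big)\le\frac{1+5\varepsilon}{1+6\varepsilon}\le1-\frac\varepsilon7 .
\]
Build $k=\lceil7\varepsilon^{-1}\ln(2/\delta)\rceil$ policies on disjoint parts of the log. With probability at least $1-\delta/2$, one of them has $R^\tau\le R_*+6\varepsilon$.

For each policy and each fresh interaction, sample an action $a$ from the policy and record $\hat c_i(a)\in[-1/\tau,0]$. This is unbiased for $R^\tau$. By Hoeffding's inequality, $\lceil(\varepsilon\tau)^{-2}\ln(4k/\delta)\rceil$ fresh interactions make all $k$ averages accurate to $\varepsilon$, with probability at least $1-\delta/2$.

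Return the policy with the smallest average, and let $\UB$ be that average plus $\varepsilon$. Then
\[
R(\hat\pi)\le R^\tau(\hat\pi)\le\UB\le R_*+8\varepsilon .
\]
Since $\ln(p/\gamma)=O_{\varepsilon,K}(\ln(pB))$, rescaling $\varepsilon$ proves Theorem~\ref{main}. \qed

\paragraph{Halfspaces.} Use the same procedure with actions $\pm1$, $\tau=1$ and $\hat c_i(a)=-\one[a=y_i]$. Apply Theorem~\ref{structure} to the points as they are, with the given $\gamma$. For a unit $w$, take $f^*=(f,1-f)$, with $f$ from that theorem. Then $f^*\in\mathcal C$ and
\[
1+\E\hat R_1(f^*)\le\Pb(y\,w\cdot x<\gamma)+2\varepsilon .
\]
The generalization and selection arguments are unchanged, and Corollary~\ref{halfspaces} follows. \qed

\subsection{Why not return a LIG policy?}\label{app:proper}

A standard reduction, in the spirit of \cite{hsv}, shows that a LIG output would be much more expensive. The randomized gap exponential time hypothesis \cite{dinur} implies that, for some $\varepsilon_0>0$, approximating the minimum vertex cover size $k$ of a bounded-degree graph on $p-1$ vertices within $\varepsilon_0p$ takes time $2^{\Omega(p)}$.

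Take $K=2$, uniform logging and $\tau=1/2$. The correct action costs $-1$ and the other costs $0$. There are three kinds of contexts, with total weight $\Theta(p)$:
\begin{itemize}
\item $(1,0)$, with weight $p$ and correct action $1$;
\item $(1,e_i)$ for each vertex, with weight $1$ and correct action $2$;
\item $(1,e_i+e_j)$ for each edge, with weight $1$ and correct action $1$.
\end{itemize}
A linear rule that is correct at $(1,0)$ and at both endpoints of an edge is wrong on that edge. So every linear rule errs on weight at least $k$, and the same holds on average for every LIG policy.

Conversely, give the score difference the coefficient $1$ on the first coordinate, $3$ on a minimum cover, and $-2$ elsewhere. This rule errs on weight exactly $k$, and its scores are at least $1$ in absolute value. A small constant $\sigma$ turns it into a LIG policy with $B=O_\varepsilon(\sqrt p)$, at a loss of at most $\varepsilon$ in risk.

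The risk of an $\varepsilon$-optimal LIG policy therefore determines $k$ within $O(\varepsilon p)$. For small constant $\varepsilon$, finding such a policy takes time $2^{\Omega(p)}$ under the hypothesis, while Theorem~\ref{main} competes with it in time $2^{\widetilde O(p^{3/4})}$.

\end{document}
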